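\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand\Th{\mathcal T_h}
\newcommand\A{\mathcal A}
\newcommand\KK{\mathbb K}
\newcommand\Om{\Omega}
\newcommand\ve{\varepsilon}
\newcommand\Ot{\widetilde O}
\newcommand\jump[1]{[\![#1]\!]}
\newcommand\en[1]{\|#1\|_{\A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Hybrid Schwarz preconditioners for the $hp$-discontinuous Galerkin method
on anisotropic tetrahedral meshes: upper and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $hp$-discontinuous Galerkin discretization of diffusion in a
three-dimensional box, with one dominant direction parallel to an edge of the box.
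The mesh consists of $n$ shape-regular tetrahedra of comparable size and need not be
aligned with this direction. After rescaling, this includes the Poisson problem on
uniformly stretched meshes without any angle condition.
We construct a multilevel hybrid Schwarz preconditioner with condition number at most $3/2$.
In exact arithmetic, up to powers of $\log n$ and of the polynomial degree, and for every
anisotropy ratio, it is applied in $O(n)$ operations and set up in $O(n^{3/2})$ operations
($O(n^{4/3})$ for a cube). A two-level variant with subdomains of $s$ elements needs
$O(n/\sqrt s)$ coarse functions, up to the same factors.
We then prove matching worst-case lower bounds for piecewise linear approximation on flat
boxes with mixed boundary conditions. No choice of subdomains is robust with fewer than
$cn/\sqrt s$ coarse functions, and the discrete problems encode arbitrary dense linear
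systems of order about $\sqrt n$.
\end{abstract}

\section{Introduction}

Anisotropic $hp$-adaptation is one of the main reasons for using discontinuous Galerkin (DG)
methods \cite{DM}. It resolves layers by strongly stretched elements, whose angles are usually
not controlled. If such a mesh is mapped to an isotropic one, the Laplacian becomes an
anisotropic diffusion operator that is not aligned with the mesh. The arising algebraic systems
are difficult, and their iterative solution is much less understood than the discretization.

Two-level Schwarz preconditioners for $hp$-DG methods on shape-regular meshes were analyzed in
\cite{AH,AHS}. Dolej\v s\'\i\ and Hammerbauer \cite{DH} treated the hybrid variant of
\cite{Mandel} and obtained the bound $O((H/h)(p^2/q))$, multiplied by the contrast of the
diffusion. They also observed good convergence on anisotropic triangular meshes, which their
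theory does not cover, and asked how the subdomains and the coarse grid should be chosen in view of
the computational costs. We address these questions for anisotropic meshes in three dimensions.

Several works deal with anisotropy that is not aligned with the mesh. A uniformly convergent
two-level method for rotated uniform grids in the plane is given in \cite{YXZ}. Thin
three-dimensional domains with unstructured meshes are treated in \cite{KCP} by a reduction to a
surface problem, and limitations of Schwarz smoothers are shown in \cite{KSP}. Spectral coarse
spaces \cite{GenEO,FLS,SAWT} control the condition number by construction, but they come
without an a priori bound on their dimension that is uniform in the anisotropy. The reduction to
graph Laplacians in \cite{BHV} depends on the shape of the elements. Nested dissection
\cite{George} is insensitive to anisotropy. On a cube with $n$ elements it needs $O(n^2)$
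operations for the factorization and $O(n^{4/3})$ for each solve.

In this paper, the domain is a box of $W\times W\times L$ mesh steps, so that $n\approx W^2L$.
The mesh is unstructured, shape-regular and quasi-uniform. The diffusion is of order one in the
third coordinate direction and may be arbitrarily small and rough in the other two. We write
$\Ot$ for bounds that hold up to powers of $\log n$ and of the maximal degree $p$, uniformly in the
anisotropy. We prove the following.
\begin{itemize}
\item There are overlapping subdomains of at most $s$ elements and a coarse space of dimension
$\Ot(n/\sqrt s)$ for which the hybrid preconditioner has condition number at most $20$
(Theorem~\ref{thm:two}). Taking all interface unknowns of cubic subdomains would give
$n/s^{1/3}$.
\item A multilevel version has condition number at most $3/2$ and is applied in $\Ot(n)$
operations. Its setup costs $\Ot(n\min(L,W^2)+W^3)\le\Ot(n^{3/2})$ operations in exact
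arithmetic (Theorems~\ref{thm:multi} and~\ref{thm:cost}).
\item For $p=1$ and natural boundary conditions on the top and the bottom, there are meshes on
which every two-level method with subdomains of $s$ elements needs $cn/\sqrt{Ls}$ coarse
functions in order to be robust (Theorem~\ref{thm:lowdim}). This matches our upper bound whenever
$L^3\le s\le cn$.
\item For $p=1$ and suitable mixed boundary conditions, any dense linear system of order $W-5$ can
be reduced to one such discrete problem (Theorem~\ref{thm:dense}). Hence the term $W^3$ can be
improved only by improving the solution of dense systems.
\end{itemize}
Thus the worst case over all boxes is determined, both for the coarse dimension and for the cost.
It is attained on flat boxes. For cubes our upper and lower bounds do not meet.

The upper bounds rest on the observation that ellipticity in a single direction already makes
discrete harmonic functions compressible, provided that the subdomains have the shape
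$D\times D\times D^2$. The compression of interface traces by local eigenproblems follows
\cite{BL,SP}. For isotropic ellipticity, related rank bounds and hierarchical solvers are found in
\cite{BH,HY}. To estimate the ranks we adapt the determinant argument used in \cite{CM,Kleiner} for
counting harmonic functions. The lower bounds exploit the locking caused by large angles, which
goes back to \cite{BA}. Reductions of general linear systems to structured ones were introduced in
\cite{KZ}, and the quantity $n/\sqrt s$ is suggested by the bound of \cite{BPT} for planar codes.

Section~\ref{sec:prob} states the discrete problem and Section~\ref{sec:dd} defines the
preconditioners. Their convergence and costs are analyzed in Section~\ref{sec:anal}.
Section~\ref{sec:low} contains the examples that give the lower bounds, and
Section~\ref{sec:concl} summarizes the results and their limits.

\section{Problem definition}\label{sec:prob}

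Let $\Om=(0,W)^2\times(0,L)$ with $W,L\ge1$, and let $\Th$ be a conforming mesh of $\Om$ with $n$
tetrahedra. Let $\Gamma_D$ be a nonempty union of boundary faces. We consider
\begin{equation}\label{prob}
-\nabla\cdot(\KK\nabla u)=f\ \text{ in }\Om,\qquad u=u_D\ \text{ on }\Gamma_D,\qquad
\KK\nabla u\cdot\nu=0\ \text{ on }\partial\Om\setminus\Gamma_D .
\end{equation}

\begin{assumption}\label{ass}
There is $C_0\ge1$ such that every $K\in\Th$ has diameter at most $C_0$ and contains a ball of
radius $1/C_0$. The tensor $\KK$ is constant, symmetric and positive definite on each $K$, and
\[
C_0^{-1}\xi_3^2\le\xi\cdot\KK\xi\le C_0|\xi|^2\qquad\forall\xi\in\mathbb R^3 .
\]
\end{assumption}

The model case is $\KK=\diag(\ve,\ve,1)$ with $0<\ve\le1$. The substitution
$x_3\mapsto\sqrt\ve\,x_3$ turns it into the Poisson problem on a mesh with aspect ratio
$\ve^{-1/2}$, whose dihedral angles may tend to $\pi$.

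\subsection{Discontinuous Galerkin discretization}

Let $S_h$ consist of the functions that are polynomials of degree at most $p_K$ on each $K$, where
$1\le p_K\le p$. Let $\Gamma_h$ be the set of interior and Dirichlet faces. For
$\gamma\in\Gamma_h$ with unit normal $\nu$, we denote by $\jump{v}$ the jump of $v$ multiplied by
$\nu$ and by $\langle v\rangle$ the mean value. On $\Gamma_D$ these are $v\nu$ and $v$. The
symmetric interior penalty form is
\[
\A(u,v)=\sum_{K\in\Th}(\KK\nabla u,\nabla v)_K-\sum_{\gamma\in\Gamma_h}
\Big((\langle\KK\nabla u\rangle,\jump v)_\gamma+(\langle\KK\nabla v\rangle,\jump u)_\gamma
-\sigma_\gamma(\jump u,\jump v)_\gamma\Big).
\]
As usual for anisotropic problems, cf.\ \cite{ESZ}, the penalty involves the normal diffusivity:
\[
\sigma_\gamma=C_W\max_{K\supset\gamma}p_K^2\ \max_{K\supset\gamma}\,\nu\cdot\KK|_K\,\nu .
\]
Put $\mu_\gamma=1/2$ on interior faces and $\mu_\gamma=1$ on Dirichlet faces. Then
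$\A=\sum_K\A_K$, where $\A_K$ is the symmetric form given by
\begin{align*}
\A_K(u,u)&=e_K(u)-2\sum_{\gamma\subset\partial K,\,\gamma\in\Gamma_h}
\mu_\gamma(\KK\nabla u|_K,\jump u)_\gamma,\\
e_K(u)&=\|\KK^{1/2}\nabla u\|_{L^2(K)}^2+\sum_{\gamma\subset\partial K,\,\gamma\in\Gamma_h}
\mu_\gamma\sigma_\gamma\|\jump u\|_{L^2(\gamma)}^2 .
\end{align*}
We have $|\KK\nabla u\cdot\nu|\le(\nu\cdot\KK\nu)^{1/2}|\KK^{1/2}\nabla u|$. The trace inequality for
the polynomial $\KK^{1/2}\nabla u$ therefore gives
\begin{equation}\label{equiv}
\tfrac12e_K(u)\le\A_K(u,u)\le\tfrac32e_K(u)
\end{equation}
for a sufficiently large $C_W=C_W(C_0)$, which we fix. In particular, $\A$ is a scalar product with
norm $\en{\cdot}$. Orthogonality and projections refer to $\A$ unless stated otherwise.

Replace $\jump u$ by $(u-u_D)\nu$ on $\Gamma_D$ in $e_K$ and $\A_K$, and denote the resulting sum
$\sum_K\A_K(u,u)$ by $\mathcal J(u)$. Inequality \eqref{equiv} remains valid after this replacement.
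The \emph{approximate solution} $u_h\in S_h$ of \eqref{prob} is the minimizer of
$\mathcal J(u)-2(f,u)_\Om$.

We write $X\lesssim Y$ if $X\le Cp^CY$, and $X=\Ot(Y)$ if $X\lesssim Y\log^C(n+1)$. Here $C$
depends only on $C_0$ and $C_W$.

\section{Domain decomposition method}\label{sec:dd}

We first group the elements. An element with barycenter $x$ is assigned to the \emph{node}
$c\in\mathbb Z^3$ with $c_i=1+\lfloor x_i/(4C_0)\rfloor$. The nonempty nodes lie in
$[1,N_1]^2\times[1,N_3]$, where $N_1\approx W$ and $N_3\approx L$. Each node carries $\lesssim1$
unknowns. For a set $X$ of nodes, $u|_X$ is the restriction of $u$ to their elements and $\|u\|_X$
is its $L^2$ norm. For a subspace $V\subset S_h$, we denote by $V(X)$ the functions of $V$ that
vanish outside $X$.

A \emph{cell} is a set of nodes $q=c+\{0,1\}^3$. The nodes of an element $K$ and of its neighbors
lie in a common cell. We assign $K$ to one such cell and let $\A_q$ be the sum of the forms $\A_K$
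assigned to $q$. Then $\A=\sum_q\A_q$, each $\A_q$ is positive semidefinite and involves only
$u|_q$, and the inverse inequalities give
\begin{equation}\label{inv}
\A_q(u,u)\le M\|u\|_q^2,\qquad \en u^2\le M\|u\|_{L^2(\Om)}^2,\qquad 1\le M\lesssim1 .
\end{equation}
We put $|u|_X^2=\sum_{q\subset X}\A_q(u,u)$.

\subsection{Local problems}

For $l\ge0$, the planes $c_1\in2^l\mathbb Z$, $c_2\in2^l\mathbb Z$ and $c_3\in4^l\mathbb Z$ form the
\emph{skeleton} $\Sigma_l$. They divide $\mathbb Z^3$ into closed \emph{boxes} of size
$2^l\times2^l\times4^l$. The set of interior nodes of a rectangular set $X$ is denoted by $X^\circ$.

A \emph{wall} is the relative interior of a vertical side of a box, that is, the set
\[
F=\{c:\ c_1=i2^l,\ \ j2^l<c_2<(j+1)2^l,\ \ k4^l<c_3<(k+1)4^l\}
\]
or the same set with $c_1$ and $c_2$ interchanged. The other nodes of $\Sigma_l$, which lie on
vertical edges and horizontal sides of boxes, form the \emph{frame}. The \emph{patch} $\Om_F$ is the
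union of the two boxes that contain $F$. Its interior consists of $F$ and the interiors of these two
boxes. We give the walls four colors, according to their orientation and the parity of $i$. Patches
of the same color have no cell in common.

The levels are nested. The frame of level $l$ is contained in the frame of level $l-1$. A wall of
level $l-1$ lies either in one wall of level $l$ or in the interior of one box of level $l$.
Let $J$ be the smallest $l$ with $2^l>N_1$ and $4^l>N_3$. Then $\Sigma_J$ contains only empty nodes,
and $J\lesssim\log(n+1)$. We put
\[
d_l=\min(2^l,N_1),\qquad \ell_l=\min(4^l,N_3).
\]

\subsection{Coarse spaces}

Let $V_0=S_h$, and suppose that $V_{l-1}$ is known. A function $u$ is \emph{$V$-harmonic} in $X$ if
$u\perp V(X^\circ)$. Fix a tolerance $\tau_l>0$. For each wall $F$ of level $l$, let
$E_F\subset V_{l-1}|_F$ be a subspace of the smallest dimension such that
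\begin{equation}\label{EF}
\dist(u|_F,E_F)\le\tau_l\,|u|_{\Om_F}\qquad
\text{for all }u\in V_{l-1}\text{ that are $V_{l-1}$-harmonic in }\Om_F .
\end{equation}
The distance is measured in $\|\cdot\|_F$, so $E_F$ is given by a generalized eigenproblem on
$\Om_F$. We define
\[
V_l=\{u\in V_{l-1}:\ u\text{ is $V_{l-1}$-harmonic in each box of level $l$},\ \
u|_F\in E_F\text{ for each wall }F\}.
\]
Let $T_l$ be the direct sum of the spaces $E_F$ and of the full spaces $S_h|_c$ of the frame nodes of
level $l$. The nesting of the levels gives two facts by induction. First, $T_l\subset T_{l-1}$ under
extension by zero. Second, $u\mapsto u|_{\Sigma_l}$ maps $V_l$ bijectively onto $T_l$, and the values of
$u\in V_l$ in a box are determined by its values on the boundary of this box. In particular,
$V_J=\{0\}$. We use the tolerances
\begin{equation}\label{tau}
\tau_l=\frac{\Theta^{\,l-J}}{4\sqrt M},\qquad l=0,\dots,J,\qquad\Theta=(2np)^{C_*},
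\end{equation}
with a sufficiently large constant $C_*\ge1$.

\subsection{Iterative method}

On $V_{l-1}$, let $\Pi_0$ be the projection onto $\bigoplus_BV_{l-1}(B^\circ)$, where $B$ runs through
the boxes of level $l$. For $i=1,\dots,4$, let $\Pi_i$ be the projection onto
$\bigoplus_FV_{l-1}(\Om_F^\circ)$, where $F$ runs through the walls of color $i$. These sums are
orthogonal, so each $\Pi_i$ amounts to independent local solves. Let $Q_l$ be the projection onto
$V_l$ and put
\[
G_l=(I-\Pi_4)\cdots(I-\Pi_1)(I-\Pi_0).
\]
The \emph{multilevel hybrid Schwarz method} treats a problem in $V_{l-1}$ in three steps.
\begin{enumerate}
\item[(i)] Perform the local corrections $\Pi_0,\dots,\Pi_4$.
\item[(ii)] Correct in $V_l$ by one recursive call, which is void for $l=J$.
\item[(iii)] Perform the local corrections in the reverse order.
\end{enumerate}
Its error propagation operators satisfy
\begin{equation}\label{cycle}
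\mathcal E_{l-1}=G_l^*\,(I-Q_l+\mathcal E_lQ_l)\,G_l,\qquad\mathcal E_J=0,
\end{equation}
and the preconditioned operator is $P_{\rm ml}=I-\mathcal E_0$.

We also consider two-level methods. Let $P_0$ be the projection onto a coarse space, and let
$P_1,\dots,P_N$ be the projections onto the functions of $S_h$ supported in given subdomains. As in
\cite{Mandel,DH}, we set
\[
P_{\rm add}=\sum_{i=0}^NP_i,\qquad P_{\rm hyb}=P_0+(I-P_0)\sum_{i=1}^NP_i\,(I-P_0).
\]

\section{Numerical analysis}\label{sec:anal}

Assumption~\ref{ass} holds throughout this section.

\subsection{Auxiliary results}

The lower bound on $\KK$ enters only through the following Poincar\'e inequality. Distances between
nodes are measured in the maximum norm.

\begin{lemma}\label{lem:poinc}
Let $T$ be a vertical segment of $t$ nodes, and let $T^+$ be the set of nodes within distance $2$ of
$T$. There is a subspace of $S_h$ of codimension $\lesssim1$ on which
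$\|u\|_T^2\lesssim t^2|u|_{T^+}^2$.
\end{lemma}

\begin{proof}
The elements of $T$ lie in a rectangular set $Z=Z'\times I\subset\overline\Om$, where $Z'$ has bounded
diameter and $|I|\lesssim t$. We choose $Z$ so that all elements meeting it have their nodes within
distance $1$ of $T$. These elements are then assigned to cells in $T^+$. Fix an interior point $z$
of $I$, and require that $u=0$ on the elements that meet $Z'\times\{z\}$. These are $\lesssim1$ linear
conditions.

On almost every vertical line, $\sup_I|u|$ is bounded by the variation of $u$. Integration over $Z'$
gives
\[
\int_{Z'}\sup_I|u|\le\sum_K\|\partial_3u\|_{L^1(K)}+\sum_\gamma|\nu_3|\,\|\jump u\|_{L^1(\gamma)}
\lesssim\sum_Ke_K(u)^{1/2}\lesssim t^{1/2}|u|_{T^+}.
\]
The sums run over the elements and interior faces that meet $Z$, and we used
$\sigma_\gamma\gtrsim\nu_3^2$ and \eqref{equiv}. For an element $K$ of $T$, the inverse inequality yields
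$\|u\|_{L^2(K)}\lesssim\|u\|_{L^1(K)}\lesssim t^{1/2}|u|_{T^+}$. We square and sum over these
$\lesssim t$ elements.
\end{proof}

The next lemma combines many inequalities, each of which fails on a different subspace. The point is
that the codimensions do not add up.

\begin{lemma}\label{lem:det}
Let $0\le F_0\le F_1\le\dots\le F_m$ be quadratic forms on a finite-dimensional space, and let
$k\ge1$. Suppose that for each $j<m$ we have $F_{j+1}\ge(1+\beta)F_j$ on a subspace of codimension at most
$k$. If $m\log(1+\beta)\ge2\lambda$, then $F_0\le e^{-\lambda}F_m$ on a subspace of codimension less
than $2k$.
\end{lemma}

\begin{proof}
Otherwise $F_0-e^{-\lambda}F_m$ is positive definite on a subspace $Y$ of dimension $2k$. All $F_j$ are
positive definite on $Y$, and their determinants on $Y$ satisfy $\det F_m<e^{2k\lambda}\det F_0$. By the
minimax principle, all eigenvalues of $F_{j+1}$ relative to $F_j$ on $Y$ are at least $1$, and at least
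$k$ of them are at least $1+\beta$. Hence
$\det F_m\ge(1+\beta)^{km}\det F_0\ge e^{2k\lambda}\det F_0$, a contradiction.
\end{proof}

We also use the following elementary fact. Let $|\cdot|$ be the seminorm of a semidefinite form on a
space $U$, and suppose that $\|u\|_F\le\tau|u|$ on a subspace $U'$ of codimension $R$. Then there is a
space $E$ with
\begin{equation}\label{width}
\dim E\le R,\qquad\dist(u|_F,E)\le\tau|u|\quad\forall u\in U .
\end{equation}
Indeed, choose a complement $U''$ of $U'$ that is orthogonal to $U'$ in this form, and put $E=U''|_F$.

\begin{lemma}\label{lem:rank}
Let $F$ be a nonempty wall of level $l\ge1$ and let $0<\tau<1$. There is a space $E$ with
\[
\dim E\lesssim d_l+l\,\ell_l\log(2np/\tau)
\]
such that $\dist(u|_F,E)\le\tau|u|_{\Om_F}$ for all $u$ that are $S_h$-harmonic in $\Om_F$.
\end{lemma}

\begin{proof}
By \eqref{width}, it suffices to obtain $\|u\|_F\le\tau|u|_{\Om_F}$ after imposing the stated number of
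linear conditions on $u|_{\Om_F}$. Since $F$ is nonempty, $d_l=2^l$. Write $\ell=\ell_l$, and let $I$ be
the vertical range of $\Om_F$. Let $\lambda\ge1$ be a parameter.

We first require that $u$ vanish on the top and the bottom of $\Om_F$. These sides contain nonempty
nodes only if $4^l\le N_3$, so this takes $\lesssim\ell$ conditions. We extend $u|_{\Om_F}$ by zero. The cells
above and below $\Om_F$ then carry no energy.

\emph{Step 1: one layer of cells.} Let $B_r\subset\mathbb Z^2$ be the square of radius $r$ around a fixed
point, and suppose that $B_{2\delta}\times I\subset\Om_F$. Put $H_r=|u|^2_{B_r\times I}$. Let
$3\le r\le2\delta-3$, and let $v$ be equal to $u$ on $B_r\times I$ and zero elsewhere. Then
$v\in S_h(\Om_F^\circ)$, so $\A(u,v)=0$. The cells inside $B_r\times I$ contribute $H_r$ to $\A(u,v)$. On
the other cells, $v$ is supported in $\partial B_r\times I$. By the Cauchy--Schwarz inequality and \eqref{inv},
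\[
H_r\lesssim(H_{r+1}-H_r)^{1/2}\,\|u\|_{\partial B_r\times I}.
\]
Cover the nonempty nodes of $\partial B_r\times I$ by $\lesssim\delta(1+\ell/t)$ disjoint vertical segments
of at most $t$ nodes, and apply Lemma~\ref{lem:poinc} to each of them. The sets $T^+$ have bounded
overlap, so
$\|u\|^2_{\partial B_r\times I}\lesssim t^2(H_{r+3}-H_{r-3})$. Thus
\begin{equation}\label{cacc}
H_{r-3}\le C_1t\,(H_{r+3}-H_{r-3})\quad\text{on a subspace of codimension }
k\lesssim\delta(1+\ell/t),
\end{equation}
where $1\le C_1\lesssim1$.

\emph{Step 2: one square.} Let $\delta\ge40C_1\lambda$, and put
\[
m=\lfloor(\delta-2)/6\rfloor,\qquad t=\lfloor m/(5C_1\lambda)\rfloor .
\]
Then $t\ge1$ and $t\gtrsim\delta/\lambda$, so $k\lesssim\delta+\lambda\ell$. By \eqref{cacc}, the forms
$F_j=H_{\delta+2+6j}$ satisfy the hypothesis of Lemma~\ref{lem:det} with $\beta=1/(C_1t)$, because
$m\log(1+\beta)\ge m/(2C_1t)\ge2\lambda$. Hence $H_{\delta+2}\le e^{-\lambda}|u|^2_{\Om_F}$ after fewer
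than $2k$ conditions. The wall $F$ has $\lesssim\delta$ columns of nodes above $B_\delta$. We apply
Lemma~\ref{lem:poinc} to each of them with $t\le\ell$. After $\lesssim\delta+\lambda\ell$ conditions in
total, we obtain
\[
\|u\|^2_{F\cap(B_\delta\times I)}\lesssim\ell^2H_{\delta+2}\le\ell^2e^{-\lambda}|u|_{\Om_F}^2 .
\]

\emph{Step 3: the whole wall.} The horizontal projection of $F$ is a segment of length $2^l$. For each
power of two $\delta$ with $40C_1\lambda\le\delta\le2^{l-3}$, take the two squares $B_\delta$ centered on this
segment at distance $3\delta$ from its ends. They satisfy $B_{2\delta}\times I\subset\Om_F$. There are at
most $2l$ squares, their radii sum to at most $2^l$, and they cover all but $\lesssim\lambda$ columns of
$F$. We require $u=0$ on the remaining columns. Altogether we have imposed
$\lesssim2^l+l\lambda\ell$ conditions, and $\|u\|_F^2\lesssim l\ell^2e^{-\lambda}|u|^2_{\Om_F}$. It remains to take
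$\lambda=C\log(2np/\tau)$.
\end{proof}

We now turn to the spaces $V_l$. Suppose that $w\in V_{l-1}$ is $V_{l-1}$-harmonic in the boxes of level
$l$. Then
\begin{equation}\label{ext}
\en w^2\le M\|w\|_{\Sigma_l}^2 .
\end{equation}
To see this, extend $g=w|_{\Sigma_l}$ by zero. For $j\le l-1$ we have $g\in T_j$, so there is
$w_j\in V_j$ equal to $g$ on $\Sigma_j$. Harmonic functions minimize the energy, and therefore
$\en w\le\en{w_{l-1}}\le\dots\le\en{w_0}=\en g$. Now \eqref{inv} gives \eqref{ext}.

\begin{lemma}\label{lem:sweep}
For all $u\in V_{l-1}$, we have $\en{(I-Q_l)G_lu}^2\le4M\tau_l^2\en u^2$.
\end{lemma}

\begin{proof}
Let $u^{(i)}=(I-\Pi_i)\cdots(I-\Pi_0)u$. Each $u^{(i)}$ is $V_{l-1}$-harmonic in all boxes, and
$\en{u^{(i)}}\le\en u$. If $F$ has color $i$, then $u^{(i)}$ is $V_{l-1}$-harmonic in $\Om_F$, and the later
corrections do not change its values on $F$. Let $g_F$ be the error of the best approximation of
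$(G_lu)|_F=u^{(i)}|_F$ in $E_F$. Summing \eqref{EF} over each color gives
$\sum_F\|g_F\|_F^2\le4\tau_l^2\en u^2$.

Let $w\in V_{l-1}$ be $V_{l-1}$-harmonic in the boxes, equal to $g_F$ on each wall and zero on the frame. Then
$G_lu-w\in V_l$, and \eqref{ext} finishes the proof.
\end{proof}

The spaces $E_F$ are computed in $V_{l-1}$, whereas Lemma~\ref{lem:rank} concerns $S_h$. The next lemma
bridges this gap.

\begin{lemma}\label{lem:dim}
With the tolerances \eqref{tau}, every wall of level $l$ satisfies $\dim E_F=\Ot(d_l+\ell_l)$.
\end{lemma}

\begin{proof}
Let $X$ be a rectangular union of boxes of level $l$, and let $u\in V_l$. For $j\le l$, denote by $u^j$ the
function in $u+V_j(X^\circ)$ that is $V_j$-harmonic in $X$. It minimizes $|\cdot|_X$ over this set, so
$|u^j|_X\le|u|_X$. We claim that
\begin{equation}\label{claim}
\en{u^0-u^l}\le\eta_l|u|_X,\qquad\eta_l=2\sqrt M\sum_{j=1}^l\tau_j\le4\sqrt M\,\tau_l .
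\end{equation}
This is trivial for $l=0$. Suppose that it holds for $l-1$. The function $u^{l-1}$ is $V_{l-1}$-harmonic in all
boxes of level $l$, and in $\Om_F$ for each wall $F\subset X^\circ$. On the other walls it coincides with
$u$. As in the proof of Lemma~\ref{lem:sweep}, we subtract a function $w$ that carries the approximation
errors on the walls $F\subset X^\circ$. Then $u^{l-1}-w\in u+V_l(X^\circ)$. Each cell lies in at most four
patches, so \eqref{EF} and \eqref{ext} give $\en w^2\le4M\tau_l^2|u|_X^2$. Since $u^0\perp S_h(X^\circ)$,
the function $u^l$ is the best approximation of $u^0$ in $u+V_l(X^\circ)$. Hence
$\en{u^0-u^l}\le\en{u^0-u^{l-1}}+\en w$, which proves \eqref{claim}.

Now let $F$ be a nonempty wall of level $l$, and let $u\in V_{l-1}$ be $V_{l-1}$-harmonic in $X=\Om_F$. Then
$u=u^{l-1}$, and \eqref{claim} gives $\en{u-u^0}\le4\sqrt M\tau_{l-1}|u|_{\Om_F}$. Let $E$ be the space of
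Lemma~\ref{lem:rank} for $\tau=\tau_0$. Lemma~\ref{lem:poinc}, applied to the columns of $F$, and
\eqref{width} provide a space $E'$ of dimension $\lesssim d_l$ such that
$\dist(z|_F,E')\le C_2\en z$ for all $z\in S_h$, where $C_2\lesssim n$. We write $u=u^0+(u-u^0)$ and obtain
\[
\dist(u|_F,E+E')\le(\tau_0+4C_2\sqrt M\,\tau_{l-1})\,|u|_{\Om_F}\le\tau_l|u|_{\Om_F},
\]
provided that $C_*$ is large enough. The $L^2$ projection of $E+E'$ onto $V_{l-1}|_F$ thus satisfies
\eqref{EF}. Since $\log(1/\tau_0)=\Ot(1)$, the assertion follows.
\end{proof}

Let $b_l$ be the number of boxes of level $l$ that contain a nonempty node. Let $r_l$ be the largest number
of unknowns of $T_l$ on the boundary of one box. Walls and vertical edges are nonempty only if $2^l\le N_1$,
and then $\ell_l\le d_l^2$. Horizontal sides are nonempty only if $4^l\le N_3$, and then $d_l^2\le\ell_l$.
Consequently,
\begin{equation}\label{count}
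b_l\lesssim\frac n{\ell_ld_l^2},\qquad r_l=\Ot\big(d_l+\min(\ell_l,d_l^2)\big),\qquad
r_l^2=\Ot(\ell_ld_l^2).
\end{equation}

\subsection{Main theoretical results}

\begin{theorem}\label{thm:two}
There is $s_0=s_0(C_0)$ with the following property. For every $s\ge s_0$ there are overlapping subdomains
of at most $s$ elements each, and a coarse space of dimension $\Ot(n/\sqrt s)$, such that
\[
\kappa(P_{\rm hyb})\le20,\qquad\kappa(P_{\rm add})\le24 .
\]
If $s\ge L^3$, the coarse dimension is $\Ot(n/\sqrt{Ls})$.
\end{theorem}

\begin{proof}
Let $l\le J$ be the largest level on which any two adjacent boxes contain at most $s$ elements. If $l=J$,
one subdomain suffices. Otherwise $\ell_ld_l^2\gtrsim s$. We carry out the construction of level $l$ with
$S_h$ in place of $V_{l-1}$ and with the tolerance $1/(4\sqrt M)$. The subdomains are the interiors of the boxes
and of the patches, and the coarse space is the resulting $V_l$.

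Lemma~\ref{lem:rank} applies directly, so \eqref{count} holds, and the coarse dimension is at most
$b_lr_l=\Ot(n/\sqrt s)$. If $s\ge L^3$, then $\ell_l^2\gtrsim L^3$ or $\ell_l=N_3$. In both cases
$\ell_l\gtrsim L$. Moreover, $d_l^2\gtrsim s/L\ge L^2$. Hence $r_l=\Ot(d_l)$ and
$b_lr_l=\Ot(n/(Ld_l))=\Ot(n/\sqrt{Ls})$.

By Lemma~\ref{lem:sweep}, the operator $R=(I-P_0)G_l$ has norm at most $1/2$. With $u^{(-1)}=u$ and $u^{(i)}$
as in the proof of that lemma,
\[
(I-R)u=P_0G_lu+\sum_{i=0}^4\Pi_iu^{(i-1)},\qquad
\sum_{i=0}^4\en{\Pi_iu^{(i-1)}}^2=\en u^2-\en{G_lu}^2 .
\]
So $(I-R)u$ is a sum of coarse and local functions whose squared norms add up to at most $\en u^2$. Applying
this to $(I-R)^{-1}u$, we obtain a stable decomposition of every $u$ with constant $4$. It follows that
$P_{\rm add}\ge\frac14I$, see \cite[Chapter~2]{TW}. Further, $\sum_{i\ge1}P_i=\sum_{i=0}^4\Pi_i\le5I$, so
$P_{\rm add}\le6I$. The operator $P_{\rm hyb}$ is the identity on the coarse space. On the orthogonal
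complement, its quadratic form coincides with those of $P_{\rm add}$ and of $\sum_{i\ge1}P_i$. Its spectrum
therefore lies in $[1/4,5]$.
\end{proof}

\begin{theorem}\label{thm:multi}
The multilevel hybrid Schwarz operator is self-adjoint and satisfies $\frac23I\le P_{\rm ml}\le I$. In
particular, $\kappa(P_{\rm ml})\le3/2$.
\end{theorem}

\begin{proof}
By \eqref{cycle} and induction, each $\mathcal E_l$ is self-adjoint and positive semidefinite. Since
$\en{G_l}\le1$, Lemma~\ref{lem:sweep} gives $\en{\mathcal E_{l-1}}\le4M\tau_l^2+\en{\mathcal E_l}$. With
\eqref{tau} and $\Theta\ge2$, we obtain $\en{\mathcal E_0}\le\frac14\sum_{j\ge0}4^{-j}=\frac13$.
\end{proof}

\subsection{Computational costs}

We count operations in exact arithmetic. Let $\omega\in(2,3]$ be such that products, factorizations and
symmetric eigenproblems for dense matrices of order $r$ cost $O(r^\omega)$ operations. The classical
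algorithms correspond to $\omega=3$.

\begin{theorem}\label{thm:cost}
The multilevel preconditioner needs $\Ot(n)$ storage and $\Ot(n)$ operations per application. Its setup costs
\begin{equation}\label{setup}
\Ot\big(n\min(L,W^2)^{\omega-2}+W^\omega\big)\le\Ot(n^{\omega/2})
\end{equation}
operations. After the setup, a relative error $\delta\le1/2$ in the energy norm is reached in
$\Ot(n\log(1/\delta))$ operations.
\end{theorem}

\begin{proof}
We represent $V_l$ by coefficients in $L^2$-orthonormal bases of the summands of $T_l$. For each box $B$ of
level $l$ we store the matrix of the form $|\cdot|_B^2$ on $V_l$. It has order at most $r_l$.

A box of level $l+1$ consists of $16$ boxes of level $l$, and a patch of $32$. The setup of level $l+1$
assembles their matrices, factorizes the local problems, solves the eigenproblems for \eqref{EF}, and
restricts the Schur complements to $T_{l+1}$. This is a bounded number of dense operations of order
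$\lesssim r_l$ per box. One application needs a bounded number of products of such matrices with vectors. So
the setup costs $\lesssim\sum_lb_lr_l^\omega$. The storage and the cost of one application are
$\lesssim\sum_lb_lr_l^2$, which is $\Ot(n)$ by \eqref{count}.

Put $y=\min(\ell_l,d_l^2)\lesssim\min(L,W^2)$. Since $y^2\le\ell_ld_l^2$, \eqref{count} gives
\[
b_lr_l^\omega=\Ot\big(n\,y^{\omega-2}+n\,d_l^{\omega-2}/\ell_l\big).
\]
The last term is at most $n$ if $\ell_l=4^l$, and it is $\lesssim W^\omega$ if $\ell_l=N_3$. This proves the first
bound in \eqref{setup}. The second follows from $\min(L,W^2)^2\lesssim n$ and $W^2\lesssim n$. The final
assertion follows from Theorem~\ref{thm:multi}.
\end{proof}

\begin{remark}
The eigenproblems need not be solved exactly. It suffices to find a space that satisfies \eqref{EF} and is
no larger than the optimal space for the tolerance $\tau_l/(2np)^C$, because this loss can be absorbed in
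$C_*$. The strong rank-revealing QR factorization \cite{GE} does so in finitely many operations, at cubic cost
up to a logarithm.
\end{remark}

\section{Worst-case examples}\label{sec:low}

In this section $p=1$, the numbers $W$ and $L$ are integers, and
\[
\KK=\diag(\ve,\ve,1),\qquad\ve=\theta^4,
\]
where $\theta>0$ is smaller than an absolute constant. The Euclidean norm is denoted by $|\cdot|$.

\subsection{Meshes}

Consider the planar points $z_{ij}=(j+\beta_{ij},i)$ for $0\le i,j\le W$, where $|\beta_{ij}|\le1/8$ and
$\beta_{i0}=\beta_{iW}=0$. They define a grid of trapezoids with horizontal bases. The trapezoid $C_{ik}$ in
row $i$ and column $k$ has the vertices $z_{i-1,k-1}$, $z_{i-1,k}$, $z_{i,k-1}$ and $z_{ik}$. The horizontal
edge from $z_{i,k-1}$ to $z_{ik}$ has length
\[
w_{ik}=1+\beta_{ik}-\beta_{i,k-1}.
\]
We split each prism $C_{ik}\times(t-1,t)$, $t=1,\dots,L$, in the standard way into five tetrahedra. The
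central one is spanned by the four vertices $(z_{i'j'},t')$ of the prism with $i'+j'+t'$ even. The $5L$
tetrahedra above a trapezoid form its \emph{stack}.

Next we select disjoint \emph{blocks} of $D\times D$ trapezoids. We move every vertex $(z_{ij},t)$ with
$t\ge1$ and $z_{ij}$ in the interior of a block by $(\theta,\theta,0)$. The result is a conforming mesh of
$\Om$ with $n=5W^2L$, and Assumption~\ref{ass} holds with an absolute constant. A trapezoid is \emph{inner}
if its four vertices are interior to a block. Rows and columns are counted from the corner of the block, so the
inner ones have the indices $2,\dots,D-1$.

Let $v\in S_h$, and let $C$ be an inner trapezoid. Take the polynomial of $v$ on the lowest central
tetrahedron of the stack, and let $v_C(x_1,x_2)$ be its restriction to $x_3=0$. We put
$a_{ik}(v)=\partial_1v_{C_{ik}}$.

\begin{lemma}\label{lem:rigid}
Fix a block. Let $e(v)$ be the sum of $e_K(v)$ over its stacks, with $(v-u_D)\nu$ as the jump on $\Gamma_D$, and put
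$\varrho=\theta^{-1}(L\,e(v))^{1/2}$. For inner trapezoids of this block the following holds.
\begin{enumerate}
\item[(a)] $|v-v_C|\lesssim\varrho$ on the stack of $C$. If $C\times\{0\}\subset\Gamma_D$ and $u_D$ is affine
there, then $|v_C-u_D|\lesssim\varrho$ on $C$.
\item[(b)] $|a_{ik}(v)-a_{i'k}(v)|\lesssim D\varrho$.
\item[(c)] For $k'<k''$ and any $i'$,
\[
\Big|v_{C_{ik''}}(z_{i-1,k''-1})-v_{C_{ik'}}(z_{i-1,k'})-\sum_{k'<k<k''}w_{i-1,k}\,a_{i'k}(v)\Big|
\lesssim D^2\varrho .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On each element, $|\partial_3v|\lesssim e_K(v)^{1/2}$. The faces inside a stack, and its bottom faces, satisfy
$|\nu_3|\gtrsim1$ and hence $\sigma_\gamma\gtrsim1$. An affine function is controlled on bounded sets by its values on
such a face and by its derivative $\partial_3$. Passing through at most $5L$ elements of the stack, we obtain (a).

Let two inner trapezoids $C$ and $C'$ share an edge with direction $(t_1,t_2)$. In the lowest layer their stacks
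meet in a parallelogram spanned by this edge and by $(\theta,\theta,1)$. There
$|\nu_3|\approx\theta|t_1-t_2|\approx\theta$, so $\sigma_\gamma\gtrsim\theta^2$. Together with (a), this gives
$|v_C-v_{C'}|\lesssim\varrho$ on the common edge. Applying this to the horizontal edges of one column gives (b).
Applying it along one row and using (b) gives (c).
\end{proof}

Thus jumps between inner stacks cost at least $\theta^2$. Kinks cost only $\theta^4$, as we now show. Given a
block and $a\in\mathbb R^D$, prescribe the values
\[
g(z_{ij})=\sum_{k\le j}w_{ik}a_k .
\]
The slopes along the two bases of $C_{ik}$ are both equal to $a_k$. Hence $g$ extends to a continuous function on
the block that is affine on each trapezoid, and $|g|+|\nabla g|\lesssim\sqrt D\,|a|$. Let $v^a\in S_h$ be equal
to the affine function $g|_C$ of $(x_1,x_2)$ on the stack of each trapezoid $C$ of the block, and zero elsewhere. Then
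$a_{ik}(v^a)=a_k$.

We have $\partial_3v^a=0$, and $v^a$ has no jumps inside the stacks. Between two stacks of the block, the jumps are
$\lesssim\theta\sqrt D|a|$ and $\sigma_\gamma\lesssim\theta^2$. The faces above the boundary of the block are
vertical, so $\sigma_\gamma\lesssim\ve$ there. Consequently, if we omit the Dirichlet faces on the top and the bottom
of $\Om$, and if $u_D=0$ on any other Dirichlet faces, then
\begin{equation}\label{soft}
\sum_{K\in\Th}e_K(v^a)\lesssim LD^3\theta^4|a|^2 .
\end{equation}

\subsection{Dimension of the coarse space}

\begin{lemma}\label{lem:random}
For every sufficiently large $D$ one can choose the $\beta_{ij}$ in a block, vanishing on its boundary, with the
following property. Let $a\in\mathbb R^D$ be a unit vector with $a_1=a_D=0$ and with at most $D/20$ nonzero
entries. Then $|\sum_kw_{ik}a_k|\le D^{-3}$ holds for fewer than $D/2$ indices $i\in\{1,\dots,D-1\}$.
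\end{lemma}

\begin{proof}
Take the interior $\beta_{ij}$ independent and uniformly distributed in $[-1/8,1/8]$. For a fixed $a$,
\[
\sum_kw_{ik}a_k=\sum_ka_k+\sum_{j=1}^{D-1}\beta_{ij}(a_j-a_{j+1}),\qquad
\max_j|a_j-a_{j+1}|\ge D^{-3/2}.
\]
So these sums are independent for different $i$, and each has modulus at most $2D^{-3}$ with probability at most
$16D^{-3/2}$. The admissible vectors $a$ have a $\frac12D^{-7/2}$-net of at most $2^D(6D^{7/2})^{D/20}$
admissible points. Passing to the nearest point of the net changes each sum by at most $D^{-3}$. The probability of
failure is therefore at most $4^D(6D^{7/2})^{D/20}(16D^{-3/2})^{D/2}$, which tends to zero.
\end{proof}

\begin{theorem}\label{thm:lowdim}
There are constants $c,C>0$ with the following property. Let $\Gamma_D$ be the lateral boundary of $\Om$, let
$L\le s\le cW^2L$, and let $\ve\le c$. Then there is a mesh of the above form such that every coarse space of dimension
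less than $cn/\sqrt{Ls}$ is orthogonal to some $u\ne0$ with
\begin{equation}\label{blind}
\en{P_Su}^2\le Cs^8\sqrt\ve\,\en u^2
\end{equation}
for every set $S$ of at most $s$ elements. Here $P_S$ is the projection onto the functions supported in $S$.
Consequently, for any $N$ subdomains of at most $s$ elements, overlapping or not,
\[
\kappa(P_{\rm hyb}),\ \kappa(P_{\rm add})\ \ge\ \frac1{CNs^8\sqrt\ve}.
\]
\end{theorem}

\begin{proof}
Let $D$ be the smallest multiple of $4$ that is at least $\max(20,10\sqrt{s/L})$ and is large enough for
Lemma~\ref{lem:random}. Then $D\le W$ if $c$ is small. We use $\lfloor W/D\rfloor^2$ blocks, each with the
$\beta_{ij}$ of that lemma, and put $\beta_{ij}=0$ elsewhere. We take $u_D=0$.

Let $v$ be supported in $S$, and fix a block. Call a trapezoid \emph{full} if its whole stack lies in $S$. At most
$D^2/100$ trapezoids are full. If an inner trapezoid $C$ is not full, then $|v_C|+|\nabla v_C|\lesssim\varrho$ on $C$ by
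Lemma~\ref{lem:rigid}(a). We can choose an inner row $i_0$ and inner columns $k'\le D/4$ and $k''>3D/4$, each of which
contains at most $D/20$ full trapezoids. Put $\hat a_k=a_{i_0k}(v)$ if $k'<k<k''$ and $C_{i_0k}$ is full, and
$\hat a_k=0$ otherwise.

In at least $D/2$ inner rows $i$, neither $C_{ik'}$ nor $C_{ik''}$ is full. For these rows,
Lemma~\ref{lem:rigid}(c) gives $|\sum_kw_{i-1,k}\hat a_k|\lesssim D^2\varrho$. Hence $|\hat a|\lesssim D^5\varrho$ by
Lemma~\ref{lem:random}. With Lemma~\ref{lem:rigid}(b), we conclude that
\begin{equation}\label{mid}
|a_{2k}(v)|\lesssim D^5\varrho\qquad\text{for }D/4<k\le3D/4 .
\end{equation}

Let $y$ be a vector with one entry for each block and each such $k$. Let $\varphi_y(v)$ be the linear combination of
the corresponding slopes $a_{2k}(v)$ with the coefficients $y$. Define $u_y\in S_h$ by $\A(u_y,v)=\varphi_y(v)$ for all
$v\in S_h$. By \eqref{mid}, the Cauchy--Schwarz inequality and \eqref{equiv},
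\[
\en{P_Su_y}=\sup_{0\neq v\text{ supported in }S}\frac{\varphi_y(v)}{\en v}\lesssim D^6\sqrt L\,\theta^{-1}|y| .
\]
On the other hand, let $v$ be the sum over the blocks of the functions $v^a$, where $a$ consists of the entries of $y$,
completed by zeros. Then $\varphi_y(v)=|y|^2$, and \eqref{soft} gives
\[
\en{u_y}\gtrsim\frac{|y|}{D^2\sqrt L\,\theta^2}.
\]
Since $D^2\lesssim s/L$, every $u_y$ satisfies \eqref{blind}. The functions $u_y$ form a space of dimension
$\lfloor W/D\rfloor^2D/2\gtrsim n/\sqrt{Ls}$, so a nonzero one is orthogonal to any coarse space of smaller dimension.

For this $u$, the quadratic forms of $P_{\rm hyb}$ and $P_{\rm add}$ are both equal to $\sum_{i\ge1}\en{P_iu}^2$. The
largest eigenvalue of each operator is at least $1$, and the last assertion follows.
\end{proof}

In particular, on these meshes a fixed number of polynomials per subdomain, as in \cite{DH}, cannot be robust in the
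aspect ratio once $s/L$ is large and $N\approx n/s$.

\subsection{Dense linear systems}

\begin{theorem}\label{thm:dense}
Let $B\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$ satisfy $|B_{ik}|\le1$, $|b|\le1$ and $\|B^{-1}\|\le\Lambda$, where
$\Lambda\ge1$. Let $0<\eta<1$ and $L\ge1$. In $O(m^2L)$ operations one can construct a discrete problem of the above form with
\[
W=m+5,\qquad f=0,\qquad\ve=\Big(\frac{c\,\eta}{L\,m^6\Lambda}\Big)^4,
\]
in which $\Gamma_D$ consists of two strips of the bottom of $\Om$, such that the following holds. From any
$\tilde u\in S_h$ with $\en{\tilde u-u_h}\le\sqrt\ve\,\en{u_h}$ one obtains, in $O(m)$ operations, a vector $x$ with
$|Bx-b|\le\eta$.
\end{theorem}

\begin{proof}
We use one block, so $D=W$. For $1\le i\le m$ and $j\le W-2$ we put
\[
\beta_{ij}=\frac1{8m}\sum_{1\le k\le\min(j-2,\,m)}B_{ik},
\]
and all other $\beta_{ij}$ are zero. For the columns $3,\dots,m+3=W-2$ this gives
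$w_{i,k+2}=1+B_{ik}/(8m)$ if $1\le i,k\le m$. All other $w_{ik}$ in these columns are equal to $1$.

Let $\Gamma_D$ consist of the bottoms of the inner trapezoids in the columns $2$ and $W-1$. We put $u_D=0$ in column $2$
and $u_D=G(x_2)$ in column $W-1$. Here $G$ is piecewise linear, with $G(i)=b_i/(8m)$ for $1\le i\le m$ and $G(i)=0$ at the
other integers.

Let $x^*=B^{-1}b$. Define $a_{k+2}=x_k^*$ for $1\le k\le m$ and $a_{m+3}=-\sum_kx_k^*$, and let the other entries of $a$
vanish. Then $\sum_kw_{ik}a_k=G(i)$ for all $i$, so $v^a=u_D$ on $\Gamma_D$. Since $|a|^2\lesssim m\Lambda^2$,
\eqref{soft} gives
\[
\mathcal J(u_h)\le\mathcal J(v^a)\lesssim Lm^4\Lambda^2\theta^4 .
\]
Moreover, $\mathcal J(u_h)\le\mathcal J(0)\lesssim1$ and $\|u_D\|_{L^2(\Gamma_D)}\lesssim1$, so $\en{u_h}\lesssim1$ by
\eqref{equiv}. Therefore
\[
\mathcal J(\tilde u)=\mathcal J(u_h)+\en{\tilde u-u_h}^2\lesssim Lm^4\Lambda^2\theta^4,
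\]
and Lemma~\ref{lem:rigid} applies to $\tilde u$ with $\varrho\lesssim Lm^2\Lambda\theta$.

Put $\tilde a_k=a_{2k}(\tilde u)$. Parts (a) and (c) of that lemma, with $k'=2$ and $k''=W-1$, give
\[
\Big|\sum_{k=3}^{m+3}w_{ik}\tilde a_k-G(i)\Big|\lesssim m^2\varrho,\qquad i=1,\dots,m+1 .
\]
For $i=m+1$ this says that $|\sum_k\tilde a_k|\lesssim m^2\varrho$. We subtract this relation from the others and set
$x_k=\tilde a_{k+2}$. Then $|(Bx-b)_i|\lesssim m^3\varrho$ for each $i$, and so $|Bx-b|\lesssim Lm^6\Lambda\theta=c\eta$.
The assertion follows for a small $c$.
\end{proof}

\begin{remark}
Suppose that all problems covered by Assumption~\ref{ass} with $p=1$ and $\KK=\diag(\ve,\ve,1)$ could be solved to
relative accuracy $\delta$ in $n^\alpha\log^C(n/(\ve\delta))$ operations. Theorem~\ref{thm:dense} with $L=1$ would then
solve dense systems of order $m$ in $m^{2\alpha}\log^{C}(m\Lambda/\eta)$ operations, up to a constant factor. So the
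exponent $\omega/2$ in \eqref{setup} cannot be lowered without a dense solver faster than $m^\omega$. A solver of nearly
linear cost would solve polynomially conditioned dense systems in nearly the time needed to read them. For $\omega=3$,
the bound \eqref{setup} equals $\Ot(W^3)$, and is sharp in this sense, for all $L\le\sqrt W$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For diffusion with one dominant coordinate direction in a box, hybrid Schwarz methods can be made uniformly convergent on
every quasi-uniform tetrahedral mesh, aligned or not. Up to powers of $\log n$ and $p$, the price is $n/\sqrt s$ coarse
functions in the two-level case. In the multilevel case it is a setup of $n^{\omega/2}$ operations, after which each
iteration has linear cost. On flat boxes with $p=1$, the first price is unavoidable, and the second is tied to the cost of
solving dense linear systems.

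Several questions remain open. For a cube we do not know whether the setup cost $\Ot(n^{4/3})$ can be reduced to nearly
linear. The analysis does not cover a curved dominant direction, graded meshes or rounding errors, and we have not
optimized the powers of $\log n$ and $p$. The practical size of the spaces $E_F$ has yet to be studied numerically.

\end{document}
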